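\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{charter}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\varepsilon}

\title{A Pigeonhole Proof of Impossibility for\\
Online Fair Division with Budget Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the online allocation of indivisible goods to agents with
budgets, where rejected goods go to charity and can still be envied.
Cohen, Teh, Goldberg, and Wooldridge proved that no deterministic algorithm
achieves a positive approximation of feasible envy-freeness up to $k$
goods, even for two identical agents, goods of equal size, and a known
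horizon. We first prove this theorem in full with one application of the
pigeonhole principle and one chain of inequalities. The hard instance has
$(k+1)(2k+3)$ goods, whatever the approximation factor. We then show that
the same argument covers randomization and enlarged budgets, and determines
exactly how many goods must be removed before any guarantee is possible.
Finally, we shorten the analysis behind their optimal guarantee for small
goods of bounded density spread.
\end{abstract}

\section{Introduction}

Fair division is concerned with sharing goods so that each participant is
content with her part. Often a participant can hold only so much, as with a
pantry that has limited shelf space. Some goods must then remain
unallocated, and it is customary to hand them to an extra recipient called
\emph{charity}. An agent has a legitimate complaint when another recipient,
charity included, holds a set of goods that fits her budget and that she
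prefers to her own bundle~\cite{barman,wu}. The notion $\alpha$-FEF$k$
tolerates such a complaint if it disappears once $k$ goods are removed from
the set and the remaining value is multiplied by $\alpha$.

Cohen, Teh, Goldberg, and Wooldridge~\cite{ctgw} introduced the
\emph{online} form of this problem, in which each good must be placed
permanently before the next one is seen. Their main impossibility theorem
says that no choice of $\alpha>0$ and $k$ makes $\alpha$-FEF$k$ attainable.
It is the reason why their positive results need either predictions or a
bound on how much value per unit of size can vary. Their proof forces each
agent to spend a fixed fraction of her budget on each of many large batches
of goods.

In this note, we show that a much weaker demand already gives the
contradiction: \emph{some} agent must take \emph{one} good from each batch.
Our contributions are as follows.

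\medskip
\textbf{A short proof of the impossibility theorem.}
We offer more batches than the agents can hold goods, so that one batch is
left entirely to charity. That batch witnesses the violation
(Section~\ref{sec:main}). The proof uses no auxiliary result and retains
every restriction in the original statement.

\medskip
\textbf{Extensions by the same count.}
The argument also applies to any number of agents, arbitrarily small goods,
enlarged budgets, and randomized algorithms. It shows that if a feasible set
can contain $q$ goods, then even removing $q-1$ of them does not help
(Section~\ref{sec:ext}).

\medskip
\textbf{A shorter analysis for small goods.}
As an independent complement, we give a direct proof that the threshold
algorithm of~\cite{ctgw} stays within its budget. It allows larger goods
than the original analysis (Section~\ref{sec:small}).

\section{Related Work}

\textbf{Fair division with budgets and charity.}
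Offline envy under budgets was studied by Wu et al.~\cite{wu} and, with
agent-specific sizes, by Barman et al.~\cite{barman} and Lim and
Teh~\cite{lim}. The closest work is that of Cohen et al.~\cite{ctgw}, to
whom the online model and Theorems~\ref{thm:main} and~\ref{thm:small} are
due. We use the numbering of their revised version, which keeps the
construction of July 2026 and extends it to randomized algorithms. We know
of no other proof of their impossibility theorem. From their proof we keep
the batches of rapidly growing value, the comparison with charity, and the
cheap goods that fill out the horizon. What changes is the choice of batches
and the counting argument.

\medskip
\textbf{Online fair division.}
The unconstrained online problem goes back to Aleksandrov et
al.~\cite{aleksandrov}. There, deterministic algorithms cannot approximate
envy-freeness up to one good~\cite{npt} or proportionality up to $k$
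goods~\cite{nt}, and lower bounds for randomized algorithms appear
in~\cite{chen,ctw}. These models have neither budgets nor charity, and the
results do not yield Theorem~\ref{thm:main}.

\medskip
\textbf{Online knapsack.}
Offering ever better items and stopping at the worst moment is a classical
device for online knapsack, which has no bounded competitive ratio in
general~\cite{msv}. Zhou et al.~\cite{zhou} used nested inputs of this kind,
together with a threshold algorithm, to obtain the optimal ratio
$1+\ln\gamma$ for small items whose densities differ by a factor of at most
$\gamma$. Our inputs belong to this tradition.

\section{Preliminaries}

We need only the special case of the model of~\cite{ctgw} in which the $n$
agents have unit budgets and agree on all values and sizes. An impossibility
for this case holds in the general model as well. Each good $g$ has a value
$v(g)\ge0$ and a size $s(g)>0$, and both extend additively to sets. A set
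$S$ is \emph{feasible} if $s(S)\le1$.

Goods are revealed one per round. An online algorithm must at once, and
irrevocably, add the current good to the bundle $A_i$ of an agent $i$ or to
the charity bundle $A_C$. Each $A_i$ must stay feasible, whereas $A_C$ is
unrestricted. The \emph{horizon} is the number of goods, and it is
\emph{known} if the algorithm is told it at the start. A lower bound for a
known horizon also applies when the horizon is hidden. An \emph{oblivious}
adversary commits to the whole input before the algorithm runs.

\begin{definition}[$\alpha$-FEF$k$]
Let $\alpha\in(0,1]$ and let $k\ge0$ be an integer. An allocation is
\emph{$\alpha$-FEF$k$} if, whenever $i$ is an agent and $S$ is a feasible
subset of the bundle of an agent or of charity, some $X\subseteq S$ with
$|X|\le k$ satisfies $v(A_i)\ge\alpha\,v(S\setminus X)$.
\end{definition}

\section{One Rejected Batch Rules Out $\alpha$-FEF$k$}
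\label{sec:main}

If charity holds a feasible batch of $k+1$ goods, then one of them survives
any $k$ removals. It therefore suffices to find a rejected batch whose goods
are each worth far more than every good outside it.

\begin{theorem}[{Cohen et al.~\cite[Theorem 4.1]{ctgw}}]
\label{thm:main}
Let $k\ge0$ be an integer and let $\alpha\in(0,1]$. Every deterministic
online algorithm has a fixed finite input on which its final allocation
fails to be $\alpha$-FEF$k$. The input can be chosen with
\textup{(1)}~two agents, \textup{(2)}~unit budgets,
\textup{(3)}~common valuations, \textup{(4)}~goods of equal size, and
\textup{(5)}~a known horizon.
\end{theorem}

\begin{proof}
Let $Q=k+1$ and fix $M>Q/\alpha$. All goods have size $1/Q$, so each of the
two agents can hold at most $Q$ goods. Let $H$ be the input made of $2Q+1$
consecutive batches of $Q$ goods, where each good of batch
$t\in\{1,\dots,2Q+1\}$ has value $M^t$. On $H$, the agents receive at most
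$2Q$ goods in total, so some batch $j$ goes entirely to charity. Call this
batch $S$.

Let $H_j$ be $H$ with the value of every good after batch $j$ lowered to
$1$. The two inputs have the same horizon and agree through batch $j$, so
the algorithm gives $S$ to charity on $H_j$ too. The set $S$ has size $1$,
so it is feasible, and every good of $H_j$ outside $S$ is worth at most
$M^{j-1}$. Hence, in the final allocation on $H_j$, for each agent $i$ and
each $X\subseteq S$ with $|X|\le k<|S|$,
\[
  v(A_i)\;\le\;Q\,M^{j-1}\;<\;\alpha M^{j}\;\le\;\alpha\,v(S\setminus X).
  \qedhere
\]
\end{proof}

The index $j$ depends only on $k$, $M$, and the algorithm, so the adversary
is oblivious. For $k=1$, the input $H$ is five pairs of goods of size $1/2$.
The agents have room for four goods, so they miss one pair.

\medskip
\textbf{Comparison with the original proof.}
Cohen et al.\ use batches of $3Q$ goods of size $1/Q$, where
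$Q\ge k+4/\alpha$, and set a quota $\tau=\lfloor\alpha(Q-k)/4\rfloor$. One
count shows that charity receives $Q$ goods from every batch, and a second
shows that an agent falls below the quota in some batch. Her bundle is then
split into earlier, current, and later goods. These parts are bounded
separately, using a recursion for the batch values, the quota, and a
sequence of filler values.

Above, a single count supplies the envied set and also guarantees that the
agents own nothing of comparable value. No quota is needed, the bundle is not
split, and $\alpha$ enters only through $M$. The horizon drops from more
than $48/\alpha^2$ to $(k+1)(2k+3)$.

\section{Resource Augmentation and Randomization}
\label{sec:ext}

Under \emph{resource augmentation} with parameter $\eps\ge0$, the algorithm
may fill each agent's bundle up to size $1+\eps$, while comparison sets
still have size at most $1$. This changes only the number of goods that the
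agents can hold. Randomization is handled by averaging over the batches, as
in~\cite[Proposition 4.3]{ctgw}.

\begin{theorem}
\label{thm:ext}
Fix integers $n\ge1$ and $q>k\ge0$, and let $\alpha\in(0,1]$, $\eps\ge0$,
and $\delta\in(0,1)$. Consider any randomized online algorithm for $n$
agents with augmentation $\eps$ and a known horizon. There is a fixed input
of at least $q$ goods, all of size $1/q$, on which its final allocation is
$\alpha$-FEF$k$ with probability at most $\delta$.
\end{theorem}

The proof is in Appendix~\ref{app:ext}. Theorem~\ref{thm:ext} contains both
Proposition~4.3 and Theorem~6.2 of~\cite{ctgw}. It also settles how large
$k$ must be in terms of $\kappa(I)$, the largest number of goods in a
feasible set of the instance $I$. The construction of~\cite{ctgw} requires
$k\le\kappa(I)-4/\alpha$, whereas ours reaches every nontrivial $k$.

\begin{corollary}
Fix $\alpha\in(0,1]$ and integers $q\ge1$ and $k\ge0$. A deterministic
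online algorithm can guarantee $\alpha$-FEF$k$ on all instances with
$\kappa(I)=q$ that satisfy \textup{(1)--(5)} if and only if $k\ge q$.
\end{corollary}

\begin{proof}
If $k\ge q$, then every allocation qualifies, by taking $X=S$. If $k<q$,
apply Theorem~\ref{thm:ext} with $n=2$, $\eps=0$, and $\delta=1/2$. Its
inputs have $\kappa(I)=q$.
\end{proof}

\section{Small Goods under Bounded Density Spread}
\label{sec:small}

The preceding inputs rely on very unequal values. Let $\rho(g)=v(g)/s(g)$ be
the \emph{density} of $g$. The \emph{density spread} $\Gamma$ is the ratio
of the largest to the smallest positive density among goods of size at most
$1$, or $1$ if there is no such density. When $\Gamma$ is bounded and goods
are small, the best limiting factor is known.

\begin{theorem}[{Cohen et al.~\cite[Theorem 6.3]{ctgw}, with a larger
$\sigma_0$}]
\label{thm:small}
Fix $n\ge1$, $\gamma>1$, $\alpha\in(0,1]$, and an augmentation parameter
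$\eps\ge0$.
\begin{enumerate}
\item[\textup{(a)}] If $\alpha(1+\ln\gamma)<1+\eps$, then a deterministic
algorithm that ignores the horizon is $\alpha$-FEF$1$ after every round,
provided that $\Gamma\le\gamma$ and all sizes are at most
\[
  \sigma_0=\frac{1+\eps-\alpha(1+\ln\gamma)}{2+\ln\gamma}.
\]
\item[\textup{(b)}] If $\alpha(1+\ln\gamma)>1+\eps$, then for each
$\sigma>0$, every deterministic algorithm violates $\alpha$-FEF$1$ on some
input with a known horizon, $\Gamma=\gamma$, and goods of equal size at most
$\sigma$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:small}. Its only new step is the bound on
the size of a bundle in part~(a). In place of the Riemann-sum estimate
of~\cite{ctgw}, we observe that an agent's value grows exponentially in the
budget she has spent. This also lowers the denominator of $\sigma_0$ from
$2+\gamma$ to $2+\ln\gamma$.

\section{Conclusion and Future Work}

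We showed that the impossibility of online $\alpha$-FEF$k$ follows from a
single count: agents who can hold few goods must reject one of many batches
outright. We have not shown that the horizon $(k+1)(2k+3)$ is the shortest
possible, and it would be interesting to find the exact minimum. The count
also depends on each acceptance being permanent, which raises the question
of what can be guaranteed when agents may return a limited number of goods
to charity.

\appendix

\section{Omitted Proof for Section~\ref{sec:ext}}
\label{app:ext}

\begin{proof}[Proof of Theorem~\ref{thm:ext}]
An agent can hold at most $m=\lfloor(1+\eps)q\rfloor$ goods of size $1/q$.
Fix $M>m/\alpha$ and $L=\lceil nm/\delta\rceil\ge q$. Let $H$ consist of $L$
batches of $k+1$ goods of size $1/q$, where each good of batch $t$ has value
$M^t$. In every run on $H$, the agents take goods from at most $nm$ batches.
By linearity of expectation, there is a fixed $j$ such that they take a good
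from batch $j$ with probability at most $nm/L\le\delta$.

Lower all values after batch $j$ to $1$. The horizon and the first $j$
batches are unchanged, and hence so is this probability. With probability at
least $1-\delta$, charity therefore receives the whole of batch $j$. This
set $S$ is feasible because $k+1\le q$, and
$v(A_i)\le mM^{j-1}<\alpha M^j\le\alpha\,v(S\setminus X)$ for every agent
$i$ and every $X\subseteq S$ with $|X|\le k$.
\end{proof}

\section{Omitted Proofs for Section~\ref{sec:small}}
\label{app:small}

The algorithm, its fairness analysis, and the lower bound below are condensed
from~\cite{ctgw}. We include them to make the proof complete.

\begin{proof}[Proof of Theorem~\ref{thm:small}(a)]
When $g$ arrives, let $i$ be the first agent whose bundle has least value.
Give $g$ to $i$ if $s(g)\le1$ and $v(A_i)<\alpha\rho(g)$, and to charity
otherwise. This is \textsc{Threshold}$(\alpha)$ of~\cite{ctgw} without its
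capacity test. We show that the chosen agent always has room, so the two
algorithms coincide.

\emph{Fairness.} Fix a round, an agent $i$, and a nonempty feasible set $S$
held by one recipient. If $S\subseteq A_C$, then
$\alpha v(g)\le v(A_i)s(g)$ for each $g\in S$, and summing gives
$\alpha v(S)\le v(A_i)$. Otherwise, the owner of $S$ had a bundle of least
value when the last good $x$ of $S$ arrived, so
$v(S\setminus\{x\})\le v(A_i)$.

\emph{Capacity.} Rescaling $v$ does not affect the algorithm, so assume that
all accepted goods have density in $[1,\gamma]$. Fix an agent with a
nonempty bundle and set aside her last good. Since she accepted it, her
other goods have total value below $\alpha\gamma$. Among them, those
received while her value was below $\alpha$ have total size at most
$\alpha+\sigma_0$, because densities are at least $1$. Each of the rest
arrived when her value was some $w\ge\alpha$, and has density above
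$w/\alpha$. If its size is $z$, it multiplied her value by at least
\[
  1+z/\alpha\;\ge\;e^{z/(\alpha+\sigma_0)},
\]
where we used $\ln(1+y)\ge y/(1+y)$ and $z\le\sigma_0$. Together these goods
multiplied her value by less than $\gamma$, so their total size is at most
$(\alpha+\sigma_0)\ln\gamma$. With the last good restored, her bundle has
size at most $(\alpha+\sigma_0)(1+\ln\gamma)+\sigma_0=1+\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:small}(b)]
Suppose that a deterministic algorithm is $\alpha$-FEF$1$ on all the stated
inputs. Take integers $L\ge1$ and $Q\ge1/\sigma$, let $r=\gamma^{1/L}$, and
give all goods size $1/Q$. Release one good of density $\gamma$, followed by
batches $j=0,\dots,L$, where batch $j$ has $Q+\lceil n(1+\eps)Q\rceil$ goods
of density $r^j$. Let $w_j$ be the value that agent $1$ receives from
batches $0,\dots,j$, and let $w_{-1}=0$.

Setting all values after batch $j$ to zero preserves the horizon, the spread
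$\gamma$, and the decisions through batch $j$. Charity holds at least $Q$
goods of that batch, so fairness on the modified input gives
$w_j+\gamma/Q\ge\alpha r^j(1-1/Q)$. Thus $w_j/r^j\ge\alpha-(1+\gamma)/Q$ for
every $j$. On the unmodified input, the budget of agent $1$ now gives
\[
  1+\eps\;\ge\;\sum_{j=0}^{L}\frac{w_j-w_{j-1}}{r^j}
  \;=\;\frac{w_L}{r^L}+\Bigl(1-\frac1r\Bigr)\sum_{j=0}^{L-1}\frac{w_j}{r^j}
  \;\ge\;\Bigl(\alpha-\frac{1+\gamma}{Q}\Bigr)
        \bigl(1+L(1-\gamma^{-1/L})\bigr).
\]
Letting $Q,L\to\infty$ yields $1+\eps\ge\alpha(1+\ln\gamma)$, a
contradiction.
\end{proof}

\end{document}
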